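\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Timely Gossiping of Long Sliced Files \\ with Arbitrary Subscriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that push packets to uniformly random targets. Each node is the source of a time-varying file and follows its own selection of the other files. A packet has the size of $1/\ell$ of a file. For every demand pattern, we determine the optimal version age up to a constant factor, over all protocols and codes. The lower bounds hold for every $\ell$ and every file length. The matching protocols need $\ell\geq n^{\epsilon}$ for a fixed $\epsilon>0$, and files of length $2^{\mathrm{poly}(n\ell)}$. First, suppose that senders do not see their targets, and that file $f$ is updated with probability $\lambda_f$ per slot. Then age requirements $x_{vf}\geq1$, one for each node and file, can be met up to a constant factor if and only if $\sum_s\rho(s)/s^2=O(1)$, where $\rho(s)=\max_{|S|=s}\sum_f\max_{v\in S}\lambda_f/x_{vf}$. Second, suppose that senders see their targets, files change in every slot, and $\ell\leq n$. Then the optimal maximum age is given by a convex program with a Kraft-type constraint. When each node follows the next $k$ files in cyclic order and files change in every slot, the two answers are $\Theta(k\log(en/k))$ and $\Theta(k\log(2+n/(\ell k^2)))$.
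\end{abstract}

\section{Introduction}

In large sensor, vehicular and social networks, every participant produces data, while few participants need all of it. A node typically follows a small part of the network closely, another part loosely, and the rest not at all. Gossip algorithms \cite{demers} suit such networks because they need no routes or schedules. However, a gossiping node does not choose who receives its next packet, so it is not clear whether gossip can benefit from selective interests.

The classical results concern delivery of everything to everyone. \cite{deb} shows that random linear coding (RLC) spreads $n$ messages to $n$ nodes in $O(n)$ rounds, and \cite{haeupler} obtains order-optimal times for any number of messages. \cite{sanghavi} spreads a file of $\ell$ pieces in $O(\ell+\log n)$ rounds without coding.

When files keep changing, a natural metric is the \emph{version age}, the number of versions by which a node trails the source. \cite{yates} shows that gossiping a single unsliced file on a complete graph gives age $\Theta(\log n)$, and \cite{mm} treats general graphs; see \cite{survey} for a survey. Our starting point is \cite{ku}, which obtains age $O(1)$ for one file by slicing, and age $O(n)$ for $n$ files by RLC. These are the two extreme demand patterns. The RLC protocol has age of order $n$ even if every node wants only one file. This raises the general question: if each node specifies how fresh it needs each file to be, which specifications can gossip meet? This is a network coding problem with many sources and non-multicast demands, and cut-set bounds do not answer it.

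In this work, we answer it up to a constant factor for push gossip on the complete graph, when files are sufficiently long and are cut into $\ell\geq n^{\epsilon}$ slices. For \emph{blind} pushes, where a packet is formed without knowledge of its target, we characterize the whole region of achievable ages $x_{vf}\geq1$ under Bernoulli updates (Theorems~\ref{thm:blindlow} and \ref{thm:blindup}). For \emph{addressed} pushes, where the sender sees its target first, we characterize the optimal maximum age for arbitrary subscription lists, with an update in every slot and $\ell\leq n$ (Theorems~\ref{thm:addrlow} and \ref{thm:addrup}). The constants in the upper bounds are $O(1/\epsilon)$. For example, if every node follows a different file and $n^{\epsilon}\leq\ell\leq n^{1-\epsilon}$, the optimal age is $\Theta(\log n)$ in both models, whereas the cut-set bound is a constant.

The closest techniques come from broadcast channels with delayed feedback \cite{mat,wang,ggt}. There, a single transmitter codes over what its receivers have overheard, and pooling the receivers gives a converse with harmonic weights. \cite{gky,ze} combine these ideas with coded caching \cite{man}, treating messages wanted by all groups of a given size, and \cite{chen} studies the benefit of such coding for age. Our blind converse starts from the pooling argument, and both of our protocols apply the code of \cite{man} repeatedly. The new ingredients are a layering that makes this approach order-optimal for every overlapping and asymmetric demand, and a converse that survives when packets are tailored to their receivers. Addressed pushes are also related to unicast in mobile networks, studied with replication in \cite{nm} and with coding within each flow in \cite{yys}.

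\section{Gossiping with Blind Pushes}\label{sec:blind}

There are $n$ nodes, and node $f$ is the source of file $f$. At the start of each slot $t=1,2,\ldots$, file $f$ is updated with probability $\lambda_f\in(0,1]$, independently of everything else. Each version is an independent uniformly random string of $B$ bits. Version $0$ of every file is known to all nodes.

A slot consists of $\ell$ minislots. In each minislot, every node calls a target and sends it one packet of $B/\ell$ bits. Targets are independent and uniform over all $n$ nodes, including the sender for simplicity. A node may receive several packets in a minislot. A packet may be any function of the versions created by its sender, the packets its sender has received, and private randomness. In this section, protocols are \emph{blind}: the packet does not depend on its target.

A node \emph{holds} a version if its observations determine the content of that version. Let $X^{vf}_t$ be the index of the current version of $f$ minus the index of the newest version held by $v$, measured just after the updates of slot $t$. The average age is
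\begin{align}
\Delta_{vf}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[X^{vf}_t].
\end{align}
For $v\neq f$, we are given a requirement $x_{vf}\in[1,\infty]$, where $\infty$ means that $v$ does not follow $f$. The requirements are known to all nodes. Put $r_{vf}=\lambda_f/x_{vf}$ and $r_{ff}=0$, and define
\begin{align}
\rho(s)=\max_{|S|=s}\sum_f\max_{v\in S}r_{vf},\qquad
\Phi=\sum_{s=1}^n\frac{\rho(s)}{s^2}.\label{eq:Phi}
\end{align}
Thus, $\rho(s)$ measures the largest rate of distinct data that $s$ nodes ask for together.

\begin{theorem}\label{thm:blindlow}
For all $n$, $\ell$ and $B$, if a blind protocol achieves $\Delta_{vf}\leq x_{vf}$ for all $v\neq f$, then $\Phi\leq27$.
\end{theorem}

We begin with an inequality that does not use blindness, and that we need again in Section~\ref{sec:addr}. Fix a window of $T$ consecutive slots, and call the versions created in it \emph{fresh}. Let $\omega$ denote all randomness other than the contents of the fresh versions. It includes the calls, the update times and the private randomness. Entropies are computed with $\omega$ fixed, so they are functions of $\omega$. Order the $n\ell T$ packets of the window by minislot, and within a minislot by sender. Packet $e$ has content $P_e$ and target $\sigma(e)$.

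Take nodes $v_1,v_2,\ldots$, with repetitions allowed, and sets of files $\emptyset=G_0\subseteq G_1\subseteq\cdots$ with $v_j\in G_j$. Put
\begin{align}
S_j=\{v_1,\ldots,v_j\},\qquad E_j=G_j\setminus(G_{j-1}\cup\{v_j\}).
\end{align}
Let $K^e_j$ consist of the contents of all fresh versions of the files in $G_j$, and the packets before $e$ with targets in $S_j$. Then $\eta_e(j)=H(P_e\mid K^e_j)$ is nonincreasing in $j$ and at most $B/\ell$. Let $Z_j$ count the fresh versions of files in $E_j$ that $v_j$ holds at the end of the window.

\begin{lemma}\label{lem:chain}
For every $j$,
\begin{align}
B\,\E[Z_j\mid\omega]\leq\sum_{e:\,\sigma(e)\in S_j}\big(\eta_e(j-1)-\eta_e(j)\big).\label{eq:chain}
\end{align}
\end{lemma}

\begin{Proof}
Let $W$ and $W'$ be the fresh contents of the files in $E_j$ and in $G_{j-1}\cup\{v_j\}$, respectively. They are independent. Let $Y$ be the packets received by $S_j$ in the window. Given $\omega$, each value of $(Y,W')$ fixes the observations of $v_j$, and so it fixes $Z_j$ and the contents of $Z_j$ versions in $W$. Hence, $H(W\mid Y,W')\leq H(W)-B\,\E[Z_j\mid\omega]$, and
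\begin{align}
B\,\E[Z_j\mid\omega]&\leq I(W;Y\mid W')\nonumber\\
&=\sum_{e:\,\sigma(e)\in S_j}I(W;P_e\mid W',Y^{<e}),
\end{align}
where $Y^{<e}$ is the part of $Y$ before $e$. Each term equals $H(P_e\mid W',Y^{<e})-\eta_e(j)$. Since $(W',Y^{<e})$ includes $K^e_{j-1}$, the first entropy is at most $\eta_e(j-1)$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:blindlow}]
We use the window of slots $1,\ldots,T$. First, we show that a small age forces a node to obtain many versions. Fix $v$ and $f$ with $x_{vf}<\infty$. Let $U$ be the number of updates of $f$ in the window, and let $R$ be the number of these versions that $v$ holds at the end. Let $A$ be the sum of the ages at $v$ just before the $U$ updates. Group the updates by the newest version that $v$ holds when they occur. There are at most $R+1$ groups, and the ages within a group are distinct nonnegative integers. Therefore, $U^2\leq(R+1)(2A+U)$, and the Cauchy--Schwarz inequality gives
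\begin{align}
(\lambda_fT)^2\leq(\E[R]+1)(2\E[A]+\lambda_fT).
\end{align}
An update is independent of the past, so $\E[A]\leq\lambda_f\sum_{t\leq T}\E[X^{vf}_t]$. It follows that
\begin{align}
\liminf_{T\to\infty}\frac{\E[R]}{T}\geq\frac{\lambda_f}{2x_{vf}+1}\geq\frac{r_{vf}}3.\label{eq:refresh}
\end{align}

Next, in a blind protocol, the numbers $\eta_e(j)$ do not depend on $\sigma(e)$, which lies in $S_j$ with probability at most $j/n$. We take expectations in (\ref{eq:chain}), divide by $j$, and sum. The sum telescopes:
\begin{align}
B\sum_j\frac{\E[Z_j]}j\leq\frac1n\sum_e\E[\eta_e(0)]\leq TB.
\end{align}
Together with (\ref{eq:refresh}), this gives, for every finite choice of nodes $v_j$ and sets $G_j$,
\begin{align}
\sum_j\frac1j\sum_{f\in E_j}r_{v_jf}\leq3.\label{eq:order}
\end{align}
Taking one node, with $G_1$ containing all files, shows that $\rho(1)\leq3$.

A file appears only once in (\ref{eq:order}), while it may contribute to $\Phi$ at many scales, with a different rate at each. We overcome this by a sparse random choice. For each $j$ with $s_j=8j^2\leq n$, let $A_j$ be a set attaining $\rho(s_j)$. For each file $f$, choose $o_j(f)\in A_j$ maximizing $r_{vf}$. Draw the nodes $v_j$ independently and uniformly from the sets $A_j$, and put
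\begin{align}
G_j=G_{j-1}\cup\{v_j\}\cup\{f:o_j(f)=v_j\}.
\end{align}
A given file lies in $G_{j-1}$ with probability at most $\sum_i2/s_i<1/2$, and this event is independent of $v_j$. Thus, the $j$th inner sum in (\ref{eq:order}) has mean at least $\rho(s_j)/(2s_j)$, and $\sum_j\rho(s_j)/(js_j)\leq6$.

Finally, $\rho(s)/s$ is nonincreasing. To see this, credit each file to a maximizing node of an optimal set, and delete the node with the least credit. Also, $\sum_{s<8}1/s\leq3$ and $\sum_{s_j\leq s<s_{j+1}}1/s\leq3/j$. Hence,
\begin{align}
\Phi\leq3\rho(1)+3\sum_j\frac{\rho(s_j)}{js_j}\leq27,
\end{align}
as claimed.
\end{Proof}

\subsection{An Achievable Gossiping Protocol: Scatter and Fold}

\begin{theorem}\label{thm:blindup}
There are absolute constants $C$ and $n_0$, and a length $B_0=2^{\mathrm{poly}(n\ell)}$, with the following property. If $n\geq n_0$, $B\geq B_0$, $2\leq\beta\leq n$ and $\Phi\leq1$, then a blind protocol achieves, for all $v\neq f$,
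\begin{align}
\Delta_{vf}\leq C\,\frac{\ln n}{\ln\beta}\left(x_{vf}+\frac{\lambda_f\beta\ln^2n}{\ell}\right).\label{eq:blindup}
\end{align}
In particular, if $\ell\geq n^{\epsilon}$ for a fixed $\epsilon\in(0,1]$ and $n$ is large, then $\beta=n^{\epsilon/2}$ gives $\Delta_{vf}\leq4Cx_{vf}/\epsilon$.
\end{theorem}

Multiplying all requirements by $27$ divides $\Phi$ by $27$. Hence, in this last regime, whatever requirements some blind protocol meets, ours meets all of them simultaneously within a factor $O(1/\epsilon)$.

The idea is as follows. Every node acts as a relay for a $1/n$ share of all the data. A relay sends out samples of what it stores, and later learns where they landed. It then replaces its data with a shorter list of XORs, which the samples make sufficient. No node needs more of the new list than it needed of the old one. This step can therefore be repeated until the list is short enough to be sent to everyone.

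We use Reed--Solomon (RS) codes, for which any prescribed number $a$ of the coded pieces, each of $1/a$ of the data size, recover the data. Payloads will fill at most half a packet. For $B\geq B_0$, the other half accommodates headers and the zero padding that makes all divisions exact. Indeed, every parameter below is polynomial in $n\ell$, except for $O(\log n)$ successive subdivisions into at most $2^{\mathrm{poly}(n\ell)}$ parts. A node that lacks something it should have received, or cannot fit its payload, stays silent for the rest of the current cycle. Thus, failures never cause incorrect decoding.

We also use two Chernoff bounds for a sum of independent $[0,1]$ variables with mean $\theta$. The sum reaches a level $a\geq2\theta$ with probability at most $e^{-a/6}$, and it is at most $\theta/2$ with probability at most $e^{-\theta/8}$.

The first tool is a diffusion in the style of \cite{kempe}. Put $h=\lceil\log_\beta n\rceil+1$.

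\begin{lemma}[Scatter]\label{lem:scatter}
Let $m=\lceil48\beta\ln n+4V\ell\rceil$, let $b\geq nmh$ be an integer, and let $N=4nb$. Suppose that each node originates $N$ tokens of at most $VB/N$ bits each. In $hm$ minislots of blind pushes, with probability $1-O(n^{-4})$, the tokens can be moved without duplication so that every node has at least $b$ tokens of every origin. In the same time and with the same probability, every node can make a record of $\mathrm{poly}(n\ell)$ bits known to all nodes.
\end{lemma}

\begin{Proof}
There are $h$ hops of $m$ minislots each. At the start of a hop, a node divides its tokens of each origin equally among its next $m$ packets, and discards the fewer than $m$ left over.

Let $\pi^w_t(v)$ be the fraction of the tokens of origin $w$ that would be at $v$ after $t$ hops if tokens were divisible. Put $a_t=\max\{\beta^{-t},2/n\}$. Given the past, and given $\max_v\pi^w_t(v)\leq a_t$, the value $\pi^w_{t+1}(v)$ is a sum of independent terms in $[0,a_t/m]$, with total mean $1/n$. It exceeds $a_{t+1}$ with probability at most $e^{-m/(6\beta)}\leq n^{-8}$. Since $a_{h-1}=2/n$, the last hop gives $\pi^w_h(v)\geq1/(2n)$, except with probability $e^{-m/16}\leq n^{-6}$. The average $\frac1n\sum_w\pi^w_t$ follows the same recursion and starts uniform. By the same estimate, it stays at most $2/n$. All these bounds hold together with probability $1-O(n^{-4})$.

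The actual token counts never exceed $N\pi^w_t(v)$. So a node has at most $2N$ tokens, and a payload has at most $2VB/m\leq B/(2\ell)$ bits. At most $nmh\leq b$ tokens of any origin are discarded in total. Hence, each node ends with at least $N/(2n)-b=b$ of them.

To spread records, every node pushes all the records it knows. If $\pi^w_h(v)>0$, then a time-ordered chain of calls leads from $w$ to $v$, which suffices.
\end{Proof}

We call $V$ the \emph{volume} of the scatter. Our volumes will not depend on $b$, so we fix one polynomially large $b$ that serves all scatters. After a scatter, each node keeps exactly $b$ tokens of each origin and announces their indices in a record.

A \emph{library} is a list of equal-size symbols stored at a relay. We say that a node has \emph{need} at most $d$ if it wants a publicly known subset of these symbols, of total size at most $d$. The second tool is the code of \cite{man}, with the observation that its output is again a library, with no larger needs.

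\begin{lemma}[Fold]\label{lem:fold}
Suppose that a library has size at most $\Lambda$, and that node $v$ has need at most $d_v$. Let $u$ be a multiple of the symbol size, and let $u\leq\Lambda'\leq Mu$ for an integer $M$. The relay can prepare $M$ tokens, each of size at most $2u\Lambda/\Lambda'$, with the following property. Suppose that the nodes receive and announce any disjoint sets of tokens, with at least $d_v/u$ tokens at node $v$. Then the relay can compute a new library of size at most $\Lambda'$, such that each $v$ recovers what it wanted from its tokens and a publicly known subset of the new symbols, of size at most $d_v$.
\end{lemma}

\begin{Proof}
Let $g=\lceil Mu/\Lambda'\rceil$, so that $g\leq M$ and $g/M\leq2u/\Lambda'$. Cut every symbol $W$ into equal parts $W[A]$, indexed by the $g$-subsets $A$ of $\{1,\ldots,M\}$. Token $j$ consists of all parts with $j\in A$. This is a fraction $g/M$ of the library.

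Let $\xi$ be the symbol size. After the announcements, the relay performs $u/\xi$ rounds of encoding. In each round, token $j$ is assigned a symbol $W_j$ wanted by its holder, or else the zero symbol. Each node has enough tokens for all its wanted symbols to be assigned, and we do this by a fixed public rule. The round produces the new symbols
\begin{align}
\bigoplus_{j\in A'}W_j[A'\setminus\{j\}],\qquad |A'|=g+1.\label{eq:xor}
\end{align}
Over all rounds, their size is $u(M-g)/(g+1)\leq\Lambda'$. If $j\in A'$, token $j$ contains every term of (\ref{eq:xor}) except $W_j[A'\setminus\{j\}]$. So its holder recovers $W_j$ from the $\binom{M-1}{g}$ new symbols with $j\in A'$, whose total size is at most $\xi$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:blindup}]
As in \cite{ku}, the protocol runs in cycles. We measure messages in units of $B$ bits, and libraries in units of $B/n$ bits.

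\emph{Streams.} Since $\Phi\leq1$, all $r_{vf}\leq1$. For $r_{vf}>0$, let $r'_{vf}$ be the least integer power of two that is at least $\max\{r_{vf},1/n\}$. Zero rates remain zero. The corresponding quantities in (\ref{eq:Phi}) satisfy $\rho'(s)\leq2\rho(s)+2$ and $\Phi'\leq6$. Let $\gamma$ be the least power of two that is at least $\max\{1,\beta\ln^2n/\ell\}$.

For each positive value $q$ among the $r'_{vf}$, source $f$ runs a stream $(f,q)$. Once every $Q=\max\{1,1/(\gamma q)\}$ cycles, the stream takes the current version of $f$. It sends this version as $Q$ messages of size $1/Q\leq\gamma q$, one per cycle. Node $v$ wants the messages of the streams $(f,r'_{vf})$. Distinct powers of two sum to at most twice the largest. Hence, in one cycle, a source has messages of total size at most $2\gamma$, and any $s$ nodes together want at most $2\gamma\rho'(s)$.

\emph{Layers.} Order the nodes greedily: the $j$th node maximizes the total size $\delta_j$ of the messages that it wants and no earlier node wants. Then $\delta_j$ is nonincreasing, and $j\delta_j\leq2\gamma\rho'(j)$. For $0\leq i\leq I=\lfloor\log_2n\rfloor$, put $k_i=\delta_{2^i}$. Let $F_i$ be the set of messages first wanted at a position in $[2^i,2^{i+1})$. Its size is at most $2^ik_i$. By the greedy choice, \emph{every} node wants at most $k_i$ from $F_i\cup\cdots\cup F_I$. Moreover,
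\begin{align}
\sum_{i=0}^Ik_i\leq2\sum_{j=1}^n\frac{\delta_j}{j}\leq4\gamma\Phi'\leq24\gamma.\label{eq:sumk}
\end{align}

A cycle has three steps.

\emph{1) Dispersal.} We spread the load as in \cite{valiant,rabin}. Each source RS-encodes each of its messages into $N$ pieces, any $nb$ of which suffice. Its $j$th token contains the $j$th piece of each message. These tokens are scattered with volume $8\gamma$. Every node, now acting as a relay, keeps $b$ pieces of each message, which we call its share. The $n$ shares determine the message. The size of a share in library units equals the size of the message in message units.

\emph{2) Folding.} All relays work in parallel, starting with empty libraries. They perform stages $i=I,\ldots,0$, skipping those with $k_i=0$. We maintain the following invariant. After stage $i$, each library has size at most $2^ik_i$. Each node has need at most $k_i$, and its needed symbols and earlier tokens give it that relay's shares of all its messages in $F_i\cup\cdots\cup F_I$.

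In stage $i$, the relay appends its shares of $F_i$, cut to the current symbol size. The library now has size at most $2^{i+1}k_{i+1}+2^ik_i\leq3\cdot2^ik_i$, where $k_{I+1}=0$. Folding never increases a need. So the need of a node is at most the size of what it wants from $F_i\cup\cdots\cup F_I$, which is at most $k_i$. Apply Lemma~\ref{lem:fold} with
\begin{align}
\Lambda=3\cdot2^ik_i,\quad\Lambda'=2^ik_i,\quad u=k_i/b,\quad M=N.
\end{align}
A token has at most $6k_iB/(nb)$ bits. A scatter of volume $24k_i$ gives each node the $b$ tokens it requires from each relay. After the announcements, the relays compute their new libraries, and the invariant holds.

\emph{3) Broadcast.} Each relay RS-encodes its final library, of size at most $k_0$, into $N$ tokens, any $b$ of which suffice. After a scatter of volume $4k_0$, every node knows all final libraries. It undoes the folds and recovers its messages.

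\emph{Age.} A cycle has $O(\log n)$ scatters, whose total volume is $O(\gamma)$ by (\ref{eq:sumk}). Including announcements, it fits in
\begin{align}
c=O\big(h(\gamma+\beta\ln^2n/\ell)\big)=O(h\gamma)
\end{align}
slots, and it fails with probability $O(n^{-4}\log n)$. Since $Q\leq n$, each block of $Q$ cycles delivers its version with probability at least $1/2$. These successes depend only on the calls, and are independent across blocks. At any time, the mean time since the start of the last successful block is thus at most $3Qc$. The updates are independent of the calls, so $\Delta_{vf}\leq3\lambda_fQc$. For the stream $(f,r'_{vf})$, we have $Qc=O(h\max\{\gamma,1/r_{vf}\})$. As $1/r_{vf}\geq1$, this gives (\ref{eq:blindup}).
\end{Proof}

We note that the protocol has no free feedback channel. All that a node learns about past deliveries reaches it inside gossip packets. In contrast, the proof of Theorem~\ref{thm:blindlow} remains valid if the calls of all earlier minislots are revealed to all nodes at no cost. For small $\ell$, taking $\beta=2$ in (\ref{eq:blindup}) leaves a factor $O(\log n)$ and an additive term $O(\log^3n/\ell)$ between the two theorems.

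\section{Gossiping with Addressed Pushes}\label{sec:addr}

We now let a node see its current target before it forms its packet. Targets are still random, and future targets are unknown. Every file is updated in every slot. Node $v$ follows a set $D_v$ of files with $v\notin D_v$, and $k=\max_v|D_v|\geq1$. Files that nobody follows are ignored. We wish to minimize $\Delta=\max_v\max_{f\in D_v}\Delta_{vf}$. Define
\begin{align}
\Gamma=\min_{\substack{0<p_f\leq1\\ \sum_fp_f\leq\ell k^2}}\ \max_v\sum_{f\in D_v}\left(1+\ln\frac1{p_f}\right).\label{eq:Gamma}
\end{align}
Note that $\Gamma\geq k$. The numbers $\ln(1/p_f)$ act as codeword lengths that satisfy Kraft's inequality with budget $\ell k^2$, and each node pays for the total length of its list.

\begin{theorem}\label{thm:addrlow}
For all $n$, $\ell$, $B$ and lists $D_v$, with an update in every slot, every addressed protocol has $\Delta\geq\Gamma/30$.
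\end{theorem}

\begin{Proof}
We have $\Delta\geq1$, and we may assume that it is finite. Put $T=\lceil2\Delta\rceil\leq3\Delta$, and consider the window of slots $t-T,\ldots,t-1$. If $X^{vf}_t\leq T$, then $v$ holds a fresh version of $f$. By Markov's inequality, for $f\in D_v$, the probability of this event has lower time average at least $1/2$. We will derive linear inequalities in these probabilities, and average them over $t$. For instance, Lemma~\ref{lem:chain} with one node gives $\E[Z_1]\leq T$, and hence
\begin{align}
k\leq2T.\label{eq:kT}
\end{align}

First, we bound $\Gamma$ through its dual. By the minimax theorem, there is a distribution $\mu$ on the nodes such that $\Gamma=\inf_p\sum_fw_f(1+\ln(1/p_f))$, where $w_f=\mu(\{v:f\in D_v\})$. Since $\sum_fw_f\leq k$, the vector $p_f=\min\{1,\ell kw_f\}$ lies in the closure of the feasible set. Writing $\ln_+=\max\{\ln,0\}$, and summing over $w_f>0$ from now on,
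\begin{align}
\Gamma\leq k+\sum_fw_f\ln_+\frac1{\ell kw_f}.\label{eq:dual}
\end{align}

Next, draw $v_1,v_2,\ldots$ independently from $\mu$, independently of the system. Apply Lemma~\ref{lem:chain} with $G_j=\bigcup_{i\leq j}(D_{v_i}\cup\{v_i\})$. The numbers $\eta_e(j)$ may now depend on $\sigma(e)$. We therefore use
\begin{align}
\ind\{\sigma(e)\in S_j\}\leq\ind\{\sigma(e)=v_j\}+\sum_{i<j}\ind\{\sigma(e)=v_i\}
\end{align}
in (\ref{eq:chain}), and take expectations. This gives $B\,\E[Z_j]\leq\alpha_j+\alpha'_j$, where $\alpha_j$ comes from the first indicator and $\alpha'_j$ from the others.

We bound $\alpha_j$ by the memory of the senders. Let $M_e$ consist of the fresh versions of the sender's own file, and the packets it received in earlier minislots of the window. Given $\omega$, $P_e$ is a function of $M_e$. Thus,
\begin{align}
\eta_e(j-1)-\eta_e(j)\leq I(M_e;K^e_j\mid K^e_{j-1}).
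\end{align}
The right side does not depend on $\sigma(e)$, and its sum over $j$ is at most $H(M_e)$. In any one minislot, the $n$ memories contain at most $2nTB$ bits in total. There are $\ell T$ minislots, and $\sigma(e)=v_j$ with probability $1/n$. Hence,
\begin{align}
\sum_j\alpha_j\leq\frac1n\sum_e\E[H(M_e)]\leq2\ell T^2B.\label{eq:own}
\end{align}

We bound $\alpha'_j$ by the symmetry of the sample. Fix $\omega$ and $e$. The value $\eta_e(j)$ depends on the sample only through the set $S_j$. Let $\psi_e(i)$ be its mean when this set consists of $\sigma(e)$ and $i$ independent draws from $\mu$. Then $\psi_e$ is nonincreasing and at most $B/\ell$. By exchangeability, for $j\geq2$, the contribution of $e$ to $\alpha'_j$ given $\omega$ is
\begin{align}
(j-1)\,\mu(\sigma(e))\big(\psi_e(j-2)-\psi_e(j-1)\big).
\end{align}
We divide by $j$, bound $(j-1)/j$ by $1$, and telescope. Since $\E[\mu(\sigma(e))]=1/n$,
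\begin{align}
\sum_j\frac{\alpha'_j}{j}\leq\frac B\ell\sum_e\E[\mu(\sigma(e))]=TB.\label{eq:others}
\end{align}
With $J=2\ell T$, (\ref{eq:own}) and (\ref{eq:others}) give $\sum_{j\geq J}\E[Z_j]/j\leq2T$.

Finally, put $z_f=w_f+\mu(f)\leq1$. File $f$ lies outside $G_{j-1}$ with probability $(1-z_f)^{j-1}$, independently of $v_j$. Averaging over windows therefore yields
\begin{align}
\frac12\sum_fw_f\sum_{j\geq J}\frac{(1-z_f)^{j-1}}{j}\leq2T.
\end{align}
Because $\sum_{j\geq1}(1-z)^j/j=\ln(1/z)$, the inner sum is at least $\ln_+(1/(Jz_f))-1$. Thus, $\sum_fw_f\ln_+(1/(Jz_f))\leq4T+k$. By (\ref{eq:kT}),
\begin{align}
\ln_+\frac1{\ell kw_f}\leq\ln_+\frac1{Jz_f}+\ln\frac{z_f}{w_f}+\ln\frac{2T}k.
\end{align}
Here, $\sum_fw_f\ln(z_f/w_f)\leq\sum_f\mu(f)\leq1$ and $k\ln(2T/k)\leq T$. Substituting in (\ref{eq:dual}), we obtain $\Gamma\leq2k+5T+1\leq10T\leq30\Delta$.
\end{Proof}

\subsection{An Achievable Gossiping Protocol: Fold and Fetch}

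\begin{theorem}\label{thm:addrup}
Fix $\epsilon\in(0,1]$. Let $n$ be large, let $n^{\epsilon}\leq\ell\leq n$, and let $B\geq B_0$ for a suitable $B_0=2^{\mathrm{poly}(n)}$. For all lists $D_v$, an addressed protocol achieves $\Delta\leq C\Gamma/\epsilon$, where $C$ is an absolute constant.
\end{theorem}

Addressing helps in two ways. A node receives tokens in proportion to its own need, and folding can stop once the library is small enough to be collected from random callers.

\begin{Proof}
Let $\beta=n^{\epsilon/2}$ and $I=\lceil\log_2n\rceil$. For large $n$, we have $h=O(1/\epsilon)$, $\beta\geq I$ and $\beta\ln^2n\leq\ell$. Let $p$ attain (\ref{eq:Gamma}), and give file $f$ the level $L_f=\min\{I,\lceil\log_2(1/p_f)\rceil\}$. Put
\begin{align}
d_{vi}=|\{f\in D_v:L_f\geq i\}|,\quad
\Lambda_i=\sum_{f:L_f\geq i}2^{i-L_f}.
\end{align}
These satisfy
\begin{align}
\sum_{i=1}^Id_{vi}\leq2\Gamma,\qquad\Lambda_0\leq\min\{n,2\ell k^2\},\label{eq:levels}
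\end{align}
and $\Lambda_i\leq\sum_vd_{vi}$. Each cycle delivers the versions that are current at its start, in three steps.

\emph{1) Dispersal.} Cut each file into $I$ equal batches. Encode each batch as in Theorem~\ref{thm:blindup}, and disperse all of them in one scatter of volume $4$. A relay keeps a separate library for each of the $I$ batch indices. We measure these libraries in units of $B/(nI)$ bits.

\emph{2) Folding.} Each library passes through stages $i=I,\ldots,1$. Stage $i$ appends the shares of the files of level $i$, which brings the size to at most $\Lambda_i$ and the need of $v$ to at most $d_{vi}$. It then folds the library to size $\Lambda_i/2$. Stages with $\Lambda_i=0$ are idle. The batches are pipelined: batch $a$ is in stage $i$ during phase $a+I-i$. There are $2I-1$ phases, and each has at most one batch in each stage.

Let $m$ be as in Lemma~\ref{lem:scatter} with $V=192\Gamma/I$, and put
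\begin{align}
y=nIm,\qquad u=\frac1{by},\qquad c_i=\frac1n\sum_vd_{vi}+\frac kI.
\end{align}
Then $yc_i$ is an integer, and $\sum_{i=1}^Ic_i\leq3\Gamma$. For stage $i$, use Lemma~\ref{lem:fold} with $\Lambda=\Lambda_i$, $\Lambda'=\Lambda_i/2$ and $M=4yc_iN$. Its conditions hold because $u\leq1/(2n)\leq\Lambda'$ and $Mu=16nc_i\geq\Lambda_i$. A token has size at most $4u$, and node $v$ requires $byd_{vi}$ tokens from each relay.

In a phase, each relay packs its tokens into $N$ bundles, each with $4yc_i$ tokens of every active stage $i$. Together, the bundles have at most $64B\sum_ic_i/I\leq VB$ bits. They are scattered by Lemma~\ref{lem:scatter}. Every node then has a stock of $4byc_i$ tokens from each relay for each active stage $i$.

Next come $m$ minislots of addressed pushes. A node that calls $v$ hands over $2byd_{vi}/m$ unused tokens from each of these stocks. By (\ref{eq:levels}), the payload has at most $16\Gamma B/(mI)\leq B/(2\ell)$ bits. Node $v$ gets all the tokens it requires if it is called at least $m/2$ times, which fails with probability at most $e^{-m/8}$. A caller runs out of stage $i$ tokens only if the values $d_{vi}/k\in[0,1]$ of its $m$ targets sum to more than $2mc_i/k$. This level is at least twice their mean and at least $2m/I$. So the probability is at most $e^{-m/(3I)}\leq n^{-16}$. The nodes announce the tokens handed to them, and the relays fold.

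A phase lasts $O(hm)$ minislots. All phases together take $O(h(\Gamma+\beta\ln^2n/\ell))=O(h\Gamma)$ slots.

\emph{3) Fetching.} This step is a coded two-hop relay, in the spirit of \cite{yys}. Append the shares of the files of level $0$. Over all batches, a relay now stores at most $\Lambda_0B/n$ bits, of which any node needs at most $kB/n$. Put
\begin{align}
m'=\min\{k\ell,n\},\quad\kappa=\lceil m'/4\rceil,\quad\nu=8\lceil k\ell/m'\rceil.
\end{align}
The relay cuts each symbol into $\nu$ parts. It RS-encodes each part into $N$ pieces, any $b\kappa$ of which suffice. Token $j$ contains the $j$th piece of every part. These tokens are scattered with volume $4\Lambda_0/\kappa$, which is at most $32k$ by (\ref{eq:levels}). After that, the pieces at any $\kappa$ nodes determine any part.

There follow $\nu$ periods of $m'$ minislots each, at most $16k$ slots in total. In period $a$, a caller sends its pieces of part $a$ of every symbol that its target needs. The payload has at most $kB/(\nu\kappa)\leq B/(2\ell)$ bits. The number of distinct callers of a node in a period is binomial, with mean $n(1-(1-1/n)^{m'})\geq m'/2$. It is below $\kappa$ with probability at most $e^{-m'/16}$. Since $m'\geq n^{\epsilon}$ and $\nu=O(n)$, with probability $1-o(1)$ every node obtains all the symbols it needs. It then undoes the folds and decodes its files.

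The cycle lasts $c=O(\Gamma/\epsilon)$ slots. By a union bound, it succeeds with probability at least $1/2$, independently of other cycles. As before, $\Delta\leq3c$.
\end{Proof}

\section{Examples}

We now evaluate the two characterizations. Throughout, every file is updated in every slot, $n^{\epsilon}\leq\ell\leq n$ for a fixed $\epsilon$, and $B\geq B_0$. For lists $D_v$, let $U(s)$ be the largest number of files that $s$ nodes follow together. Theorems~\ref{thm:blindlow} and \ref{thm:blindup} show that the optimal maximum age with blind pushes is $\Theta(\sum_sU(s)/s^2)$.

First, if all nodes follow the same file, then $U(s)=1$ and the age is $\Theta(1)$. If all nodes follow all files, the age is $\Theta(n)$. These are the two orders in \cite{ku}. For the second pattern, (\ref{eq:blindup}) with $\beta=\sqrt n$ gives $O(n)$ even with $\ell=1$. For the first pattern, \cite{ku} needs only a logarithmic number of slices, which is fewer than our general protocol needs.

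Next, let $D_v=\{v+1,\ldots,v+k\}$ modulo $n$, with $k<n$. Then $U(s)=\min\{ks,n\}$. By symmetry and convexity, $p_f=\min\{1,\ell k^2/n\}$ is optimal in (\ref{eq:Gamma}). The optimal ages with blind and with addressed pushes are, respectively,
\begin{align}
\Theta\Big(k\log\frac{en}k\Big)\quad\text{and}\quad
\Theta\Big(k\log\Big(2+\frac n{\ell k^2}\Big)\Big).
\end{align}
Thus, seeing the target gains only a constant factor when $\ell k^2\leq n^{1-\epsilon}$. It brings the age down to the download bound $\Theta(k)$ exactly when $\ell k^2=\Omega(n)$.

Finally, place the nodes on a circle, and let interest fade with distance: $x_{vf}=A\,\mathrm{dist}(v,f)^{\alpha}$ for a fixed $\alpha\geq0$. At most $2s$ files lie at any given distance from the members of an $s$-set, and equally spaced nodes attain the resulting bound up to a constant. Hence, $\rho(s)=\Theta(\frac sA\sum_{d\leq n/s}d^{-\alpha})$. The smallest $A$ achievable with blind pushes is therefore $\Theta(n^{1-\alpha})$ for $\alpha<1$, $\Theta(\log^2n)$ for $\alpha=1$, and $\Theta(\log n)$ for $\alpha>1$.

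\section{Conclusion}

We studied push gossip among nodes that follow different files. For long files and at least $n^{\epsilon}$ slices, the single quantity $\Phi$ describes, up to a constant factor, all age requirements $x_{vf}\geq1$ that blind gossip can meet under Bernoulli updates. With an update in every slot and at most $n$ slices, the convex program $\Gamma$ similarly gives the optimal maximum age of addressed gossip. Our protocols are linear, so nonlinear codes gain at most a constant factor in these regimes. Two questions remain open. One is the exact order of the age when $\ell=n^{o(1)}$. The other is whether the same constant-factor results hold for much shorter files, as Lemma~\ref{lem:fold} is the only step that needs exponential length.

\end{document}
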